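# The Exact Finite-Time Risk of Linear Stochastic Approximation with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems, including two-time-scale systems and policy evaluation, that are solved from $K$ noisy samples in dimension $d$. Averaged stochastic approximation stores $O(d)$ numbers and is efficient as $K\to\infty$. This does not say how well a method with small memory can do at a given sample size. We answer that question exactly for systems with Gaussian blocks, as $d\to\infty$ with $K/d\to\tau$, at every positive noise level. Among all algorithms with $o(d^2)$ bits of memory, the least mean square error is
$$\sum_{h\ge1}a_h\,\mathbb P(D_1+\dots+D_h>\tau).$$
Here $a_h$ is the energy of the $h$-th term in the Neumann series of the solution, and the $D_i$ are explicit independent delays. A stochastic approximation scheme with many time scales attains this value. With unlimited memory, the sum of delays is replaced by a maximum of slightly shorter delays. For policy evaluation with horizon $H$, small memory therefore costs a factor of order $H$ in samples at low noise, and a factor of order $\log H$ at any fixed noise level.

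## I. Introduction

Linear stochastic approximation (SA) solves a system $Az=\vartheta$ from a stream of unbiased samples of $A$ and $\vartheta$. Its two-time-scale form (TSA) splits $z=(x,y)$ and uses two step sizes:
$$
\begin{aligned}
x_{k+1}&=x_k-\alpha_k(\hat A_{ff,k}x_k+\hat A_{fs,k}y_k-\hat\vartheta_{f,k}),\\
y_{k+1}&=y_k-\gamma_k(\hat A_{sf,k}x_k+\hat A_{ss,k}y_k-\hat\vartheta_{s,k}).
\end{aligned}\tag{1}
$$
Temporal-difference (TD) learning and its two-time-scale variant TDC [1] are the standard examples. They are used because they store $O(d)$ numbers, whereas a plug-in method such as least-squares TD [2] stores $d^2$.

With Polyak–Ruppert (PR) averaging, this saving costs nothing as $K\to\infty$ [3], [4]. Kong, Zeng, Doan and Srikant [5] made this quantitative for TSA. Their nonasymptotic central limit theorem (CLT) gives the expected error up to $o(K^{-1/2})$, and they choose step sizes by minimizing their bound. However, the remainder hides its dependence on $d$ and $A$, and their lower bound concerns estimators that are given $A$.

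The underlying design question is thus open. When $K$ is a moderate multiple of $d$, what is the least error that a method with small memory can have, and which method achieves it?

**The contributions** of this paper are as follows.

1. Theorem 1 gives the exact optimal risk over all algorithms with $o(d^2)$ bits, for the rank-one samples used by TD. The lower bound allows arbitrary updates and unlimited computation. It covers every choice of step sizes, momentum, averaging and variance reduction.
2. The explicit recursion (5) attains this risk. It gives each past correction of the estimate its own time scale.
3. Theorem 2 treats noisy matrix samples. It allows any well-conditioned system whose blocks are polynomials in Gaussian matrices and their transposes, and it is exact for each fixed $K$.
4. Corollary 1 locates the failure of the CLT approximation. At constant noise and long horizon, there are sample sizes at which the CLT predicts a small error and unlimited memory achieves it, while subquadratic memory learns almost nothing.

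All results average over the Gaussian blocks and let $d\to\infty$ with the other parameters fixed. The lower bounds therefore also hold for the worst-case risk.

## II. Related Work

Table I compares the closest results.

**Table I. Optimality results for streaming linear problems.**

| Reference | Algorithms in the lower bound | Problem | Result |
|---|---|---|---|
| [5] | Estimators that know $A$ | TSA | Order $\sqrt{d/K}$ |
| [8] | Linear-span methods | Noiseless policy evaluation | Order of the iteration count |
| [11], [12] | Bounded memory | Nearly or exactly noiseless isotropic regression | Order bounds on the sample size |
| **This work** | All with $o(d^2)$ bits | Gaussian block systems, any positive noise | Exact risk at each $K/d$ |

### A. Averaging and Limit Theorems

Gaussian approximation rates for averaged linear SA and TSA have been extended and sharpened in [6], [7]. These results describe a fixed algorithm. Li, Lan and Pananjady [8] prove a deterministic lower bound and a local asymptotic lower bound for policy evaluation. Lower bounds for exact matrix–vector queries appear in [9]. Our formulas describe the transient and statistical regimes together.

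### B. Memory Constraints and Exact Asymptotics

Following Raz [10], Sharan, Sidford and Valiant [11] proved a memory–sample tradeoff for isotropic regression, which was sharpened in [12]. They also conjectured that ill-conditioning makes small memory polynomially costly in regression. Corollary 1 exhibits such a cost for policy evaluation, with its exact constant. Further tradeoffs in high-dimensional statistics appear in [13].

Exact high-dimensional optimality is known within the class of general first-order methods [14]. The greedy step size for a single online regression, which we use as a building block, comes from the theory of optimal online learning [15].

The proofs use asymptotic freeness [16], Gaussian conditioning [17], and the fact, familiar from free entropy, that relative entropy $o(d^2)$ cannot change normalized traces. The new ingredient is that a product of sample matrices taken *out of time order* is uncorrelated with every small memory.

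## III. Model and Preliminaries

Call a random matrix *standard* if its entries are i.i.d. $\mathcal N(0,1/d)$. Fix $p,q\ge1$, and let $P_1,\dots,P_q$ be independent standard $d\times d$ matrices. These are the unknown parameters. Let $e\in\mathbb R^d$ be the first basis vector, and let $\vartheta=c\otimes e$ for a fixed $c\in\mathbb R^p$.

### A. Technical Assumptions

**Assumption 1 (System).** The matrix $A$ is a $p\times p$ array of blocks, each a fixed real polynomial in the $P_j$ and $P_j^T$. For some constant $L_0$, we have $\mathbb P(\|A^{-1}\|\le L_0)\to1$.

We set $z^*=A^{-1}\vartheta$ on this event and $z^*=0$ otherwise.

**Assumption 2 (Neumann form).** We have $A=(A_0\otimes I)(I-Q)$ with $Q=\sum_jQ_j\otimes P_j$, where $A_0,Q_j\in\mathbb R^{p\times p}$ are fixed and $A_0$ is invertible. For some $h_0$, we have $\mathbb P(\|Q^{h_0}\|\le1/2)\to1$.

Assumption 2 implies Assumption 1, and then $z^*=\sum_hQ^hz_0$ with high probability, where $z_0=A_0^{-1}c\otimes e$. For a word $\mathbf j=(j_1,\dots,j_h)$, define
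$$
c_{\mathbf j}=Q_{j_h}\cdots Q_{j_1}A_0^{-1}c,\qquad a_h=\sum_{|\mathbf j|=h}\|c_{\mathbf j}\|^2. \tag{2}
$$
Taking $p=2$ and $q=4$ gives two-time-scale systems with four independent unknown blocks. For $q=1$, Assumption 2 holds whenever $Q_1$ has spectral radius below one, because $\limsup_d\|P_1^h\|\le h+1$ [18].

### B. Samples and Algorithms

Fix $\sigma>0$. Samples are independent given the $P_j$, and are of one of two kinds.

- **Transitions.** Sample $i$ consists of $s_i$ and $s'_{i,j}=P_j^Ts_i+\sigma\xi_{i,j}$ for $j\le q$, where $s_i,\xi_{i,j}$ are independent $\mathcal N(0,I_d)$ vectors. Thus $s_i(s'_{i,j})^T$ is unbiased for $P_j$.
- **Matrices.** Sample $k$ consists of $Y_{k,j}=P_j+\sigma Z_{k,j}$ for $j\le q$, where the $Z_{k,j}$ are independent standard matrices.

An algorithm with $B$ bits has states $M_k\in\{0,1\}^B$. It updates $M_k=f_k(M_{k-1},\text{sample }k)$ and outputs a function $\hat z$ of $M_K$. These maps are arbitrary measurable functions, and may depend on $d$, $K$, the model constants and a random seed.

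Let $\mathcal R_d(K,B)$ be the infimum of $\mathbb E\|\hat z-z^*\|^2$ over such algorithms. We write $B=\infty$ when all estimators are allowed.

**Policy evaluation.** Take $p=q=1$, dynamics $s'=P^Ts+\sigma\xi$, reward $e^Ts$ and discount $\varrho\in(0,1)$. The value function is $s\mapsto s^Tz^*$ with $z^*=(I-\varrho P)^{-1}e$, so $a_h=\varrho^{2h}$. TD and TDC, with or without averaging and with $O(\log d)$-bit words, are algorithms in the transition model.

## IV. Main Results

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Define the delays
$$
D_i=\log\frac1{U_i}+\sigma^2\Big(\frac1{U_i}-1\Big),\qquad
D_i^\circ=1-U_i+\sigma^2\Big(\frac1{U_i}-1\Big),
$$
and the two risk curves
$$
R(\tau)=\sum_{h\ge1}a_h\,\mathbb P\Big(\sum_{i\le h}D_i>\tau\Big),\qquad
R^\circ(\tau)=\sum_{h\ge1}a_h\,\mathbb P\Big(\max_{i\le h}D_i^\circ>\tau\Big). \tag{3}
$$

The optimal method is as follows. Split the samples into $n$ equal batches and put $\varepsilon=\tau/n$. Set $g_0=0$ and $m_0=m_1=1$, and for $a\ge1$ set
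$$
g_a=\frac{m_a}{(1+\varepsilon)m_a+\sigma^2},\qquad m_{a+1}=(1-\varepsilon g_a)m_a. \tag{4}
$$
The method stores corrections $\delta_1,\delta_2,\dots$, starting with $\delta_1=z_0$. For each $t$ it also stores a tracker $\zeta_t$, initially zero, which estimates $Q\delta_t$. In batch $k\ge2$, it updates every tracker with $t<k$:
$$
\zeta_t\leftarrow\zeta_t+\frac{g_{k-t}}d\sum_{i\in\text{batch }k}\Big[\Big(\sum_jQ_j\otimes s_i(s'_{i,j})^T\Big)\delta_t-(I\otimes s_is_i^T)\zeta_t\Big]. \tag{5}
$$
The new correction $\delta_k$ is the total change of the trackers in this batch. The output is $\hat z=\sum_{k\le n}\delta_k$. The sums in (5) are accumulated one sample at a time, so the method stores $O(nd)$ numbers.

**Theorem 1 (Transitions).** *Let Assumption 2 hold and let $K/d\to\tau\in(0,\infty)$.*

*(a) If $B=o(d^2)$, then $\liminf_d\mathcal R_d(K,B)\ge R(\tau)$.*

*(b) For every $\eta>0$ there is an $n$ such that (5), implemented with $O(d\log d)$ bits, has risk at most $R(\tau)+\eta+o(1)$. Hence*
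$$
\mathcal R_d(K,B)\to R(\tau)\qquad\text{whenever } d\log d\ll B\ll d^2 .
$$

*(c) With unlimited memory, $\mathcal R_d(K,\infty)\to R^\circ(\tau)$.*

*Proof.* See Appendix D. ∎

**Interpretation of Theorem 1.** Memory between $d\log d$ and $d^2$ has no effect on the limiting risk. The upper end is sharp up to the word length. For every $\eta>0$, a buffer of $\eta d^2$ real numbers permits a risk strictly below $R(\tau)$, provided $R(\tau)>0$ (Appendix D).

The step size in (5) depends on the *age* of the correction being processed. For large $n$, a new tracker uses a step of about $1/(d(1+\sigma^2))$. An old tracker uses about the reciprocal of the number of samples it has seen, so it acts as a running average. At $\sigma=0$ all gains $g_a$ with $a\ge1$ coincide, and summing (5) over $t$ gives mini-batch TD with step size about $1/d$.

For the second theorem, expand $z^*$ in Hermite polynomials of the entries of the $P_j$. Let $a_h$ be the limit of the expected squared norm of the degree-$h$ part. Appendix E shows that this limit exists, and that it agrees with (2) under Assumption 2.

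**Theorem 2 (Matrices).** *Let Assumption 1 hold and fix $K\ge1$. Let $\bar D_i$ be i.i.d. nonnegative integers with $\mathbb P(\bar D_i\ge a)=\sigma^2/(\sigma^2+a)$. If $d\log d\ll B\ll d^2$, then*
$$
\mathcal R_d(K,B)\to\sum_{h\ge1}a_h\,\mathbb P\Big(\sum_{i\le h}\bar D_i\ge K\Big),\qquad
\mathcal R_d(K,\infty)\to\sum_{h\ge1}a_h\,\mathbb P\Big(\max_{i\le h}\bar D_i\ge K\Big).
$$

*Proof.* See Appendix E. ∎

Theorem 2 needs no contraction or stability condition, so it includes symmetric and saddle-point systems. Here the only effect of limiting memory is to turn a maximum into a sum.

### A. When Polyak–Ruppert Efficiency Is Attainable

Consider policy evaluation from transitions, and put $H=1/(1-\varrho^2)$. The risk with no samples is $H-1$, so we define the relative risks $r=R/(H-1)$ and $r^\circ=R^\circ/(H-1)$.

**Corollary 1.** *The following limits hold, each taken after $d\to\infty$.*

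1. *As $\tau\to\infty$, we have $r(\tau)\sim r^\circ(\tau)\sim\sigma^2H/\tau$.*
2. *As $\sigma\to0$, we have $r(\tau)\to e^{-\tau/H}$, while $r^\circ(\tau)\to0$ for $\tau\ge1$.*
3. *As $H\to\infty$ with $\sigma,x>0$ fixed,*
$$
r(x\sigma^2H\log H)\to e^{-x},\qquad r^\circ(x\sigma^2H)\to\frac1{1+x}.
$$

*Proof.* See Appendix F. ∎

Part 1 recovers the CLT constant. The PR covariance is $\Sigma^*=\varrho^2\sigma^2\|z^*\|^2A^{-1}A^{-T}$, and $\operatorname{Tr}\Sigma^*/K\to(H-1)\sigma^2H/\tau$ in probability. In this model, asymptotic efficiency with small memory reflects the fact that a sum of heavy-tailed variables has the same tail as their maximum.

Part 2 concerns low noise. Reaching relative risk $\eta$ takes $dH\log(1/\eta)$ samples with subquadratic memory, and at most about $d$ samples otherwise.

Part 3 shows that the gap persists at constant noise. At $K=x\sigma^2Hd$, the CLT predicts relative risk $1/x$, and unlimited memory achieves $1/(1+x)$. With subquadratic memory the optimal relative risk tends to $1$, however large $x$ is. No tuning of (1) can remove this discrepancy.

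## V. Proof Sketches for Theorems 1 and 2

**Upper bound.** Estimating $Pv$ for a known vector $v$ is a regression problem. With the gains (4), the successive increments of the estimate are asymptotically orthogonal. Their squared norms form a probability distribution, which is the law of one delay. Each increment of the estimate of $P^{h-1}e$ starts a new regression for $P^he$, so the delays add.

**Lower bound.** We give the algorithm unlimited memory within each batch. We then show that the error of a reference estimator is uncorrelated with every small-memory output. Optimality follows from the Pythagorean theorem.

The mechanism is visible for two matrix samples and the vector $Z_1Z_2e$. Given $P$, the state $M_1$ and the second sample, its mean is $\mathbb E[Z_1\mid P,M_1]\,Z_2e$. The first factor has expected squared Frobenius norm $O(B/d)$, and it is independent of the isotropic vector $Z_2e$. The mean therefore has expected squared norm $O(B/d^2)$.

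We call such a pattern, an earlier noise matrix applied after a later one, a *descent*. The reference error expands into finitely many products, each of which contains a descent or a factor unpredictable from the data.

## VI. Conclusion

For Gaussian block systems, the optimal learning curve under subquadratic memory is a mixture of renewal probabilities, and a multi-time-scale SA scheme attains it. The formula connects the initial transient to the CLT regime and gives the exact price of small memory.

The proofs require Gaussian data, independent samples, $\sigma>0$, and parameters that stay fixed as $d$ grows. They do not determine the risk for a single trajectory or for memory proportional to $d^2$.

## Appendix A: Auxiliary Results

Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$. All matrix dimensions are $O(d)$.

A random matrix or vector is *tame* if every moment of its operator norm is bounded in $d$. Standard matrices are tame, as are sums, products and conditional expectations of tame matrices. For tame quantities, convergence to zero in probability is equivalent to convergence in every $L^r$, and we write $o(1)$ for both.

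A *smooth expression* $\Psi$ in matrices $G_1,\dots,G_r$ is a fixed linear combination of products of the $G_i$, the $G_i^T$, and resolvents $(I+\lambda G_iG_i^T)^{-1}$ with $\lambda\ge0$. Telescoping and the resolvent identity give
$$
\|\Psi(G)-\Psi(\tilde G)\|_F\le C\Big(1+\sum_i(\|G_i\|+\|\tilde G_i\|)\Big)^C\sum_i\|G_i-\tilde G_i\|_F. \tag{6}
$$
Suppose the $G_i$ are independent and standard, and $V$ is tame and independent of them. By (6) and the Gaussian Poincaré inequality, the variance of $\operatorname{tr}(V\Psi)$ given $V$ is $O(\|V\|^2/d^2)$. Hence
$$
\operatorname{tr}(V\Psi)=\operatorname{tr}(V\,\mathbb E\Psi)+o(1). \tag{7}
$$

Let $G$ be a standard matrix with $d$ columns, and let $\mathcal X$ be an independent $\sigma$-field. A *layer* is a $d\times d$ matrix $L=FG$ with $F$ tame and $\mathcal X$-measurable. For layers $L=FG$ and $L'=F'G$, define
$$
[L,L']=\operatorname{tr}(F^TF')=\mathbb E[\operatorname{tr}(L^TL')\mid\mathcal X].
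$$

**Lemma 1.** *For layers $L_i,L_i'$ and tame $\mathcal X$-measurable vectors $u,u'$ and matrices $V,V'$,*
$$
\langle L_h\cdots L_1u,\;L'_{h'}\cdots L'_1u'\rangle=\mathbf 1_{h=h'}\,\langle u,u'\rangle\prod_i[L_i,L_i']+o(1),
$$
$$
\operatorname{tr}\big((L_h\cdots L_1V)^TL'_{h'}\cdots L'_1V'\big)=\mathbf 1_{h=h'}\operatorname{tr}(V^TV')\prod_i[L_i,L_i']+o(1).
$$

*Proof.* Pad the shorter list with zero layers. Let $u_i,u_i'$ be the partial products, and let $\Pi_i$ project onto $\operatorname{span}\{u_l,u_l':l<i\}$. Reveal $G$ on these subspaces in turn. After $G\Pi_i$ is revealed, $u_i$, $u_i'$ and $\Pi_{i+1}$ are known. Conditionally, $G(I-\Pi_i)$ is distributed as a fresh standard matrix times $I-\Pi_i$.

Suppose that $\Pi_iu_i$ and $\Pi_iu_i'$ are $o(1)$, which is true for $i=0$. Then
$$
u_{i+1}=L_{i+1}(I-\Pi_i)u_i+o(1),
$$
and likewise for $u'_{i+1}$. The two leading terms are conditionally centered and jointly Gaussian, with covariance of norm $d^{-1}$ times a tame factor. Since $\Pi_{i+1}$ has bounded rank, their projections under $\Pi_{i+1}$ are $o(1)$. Their inner product has conditional mean $[L_{i+1},L'_{i+1}]\langle u_i,u_i'\rangle+o(1)$ and vanishing conditional variance.

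Induction gives the first claim for $h=h'$. For $h>h'$, it follows because $u'_{h'}$ lies in the range of $\Pi_h$, and $h<h'$ is symmetric. For the second claim, take $u=Vg$ and $u'=V'g$ with an independent $g\sim\mathcal N(0,I/d)$, and average over $g$. ∎

**Lemma 2.** *Let $P,\omega,\omega^\sharp,\omega^+$ be independent finite families of independent standard matrices, with $\omega^\sharp$ a copy of $\omega$. Let $M$ be a $B$-bit function of $(P,\omega)$, where $B=o(d^2)$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $(P,M)$, with $(P,\omega,\omega')$ independent of $\omega^+$. Then, for every smooth expression $\Psi$,*
$$
\operatorname{tr}\Psi(P,\omega,\omega^\sharp,\omega^+)=o(1)\quad\Longrightarrow\quad\operatorname{tr}\Psi(P,\omega,\omega',\omega^+)=o(1).
$$

*Proof.* Given $P$, each of $\omega$ and $\omega'$ is standard. The relative entropy of the law of $(P,\omega,\omega')$ with respect to that of $(P,\omega,\omega^\sharp)$ is therefore
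$$
I(\omega;\omega'\mid P)\le I(\omega;M\mid P)\le B\log2.
$$
Talagrand's inequality [19] states that $W_2^2(\nu,\gamma)\le(2/d)\,\mathrm{KL}(\nu\|\gamma)$ for $\gamma=\mathcal N(0,I/d)$. So the two triples can be coupled with expected total squared Frobenius distance at most $2B/d=o(d)$. Use the same $\omega^+$ for both.

Every matrix in the coupling is marginally standard, and hence tame. By (6) and $|\operatorname{tr}V|\le C\|V\|_F/\sqrt d$, the two traces differ by $o(1)$. ∎

## Appendix B: Mean Square Analysis of the Trackers

Fix $n$ batches of size $b$, with $b/d\to\varepsilon$. Let $X_k$ have columns $s_i/\sqrt d$ for $i$ in batch $k$. Observing this batch amounts to observing
$$
X_k\quad\text{and}\quad Y_{k,j}=X_k^TP_j+\sigma Z_{k,j}\quad(j\le q),
$$
where the $X_k$ and $Z_{k,j}$ are independent standard matrices. Put $C_k=X_kX_k^T$ and $N_{k,j}=X_kZ_{k,j}$. We use Lemma 1 with $\mathcal X=\sigma(X_1,\dots,X_n)$ and with $G$ the vertical stack of all $P_j$ and $Z_{k,j}$. We omit $j$ when it is fixed.

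A regression for $P$ started at batch $t$ is defined by $\hat P^{t,t-1}=0$ and
$$
\hat P^{t,k}=\hat P^{t,k-1}+g_{k-t}(C_k)\,(X_kY_k-C_k\hat P^{t,k-1}).
$$
Its error $E^{t,k}=P-\hat P^{t,k}$ satisfies
$$
E^{t,k}=J_kE^{t,k-1}-\sigma g_{k-t}(C_k)N_k,\qquad J_k=I-g_{k-t}(C_k)C_k, \tag{8}
$$
where the dependence of $J_k$ on $t$ is suppressed.

We use two families of gains. The *explicit* gains are the scalars in (4). The *implicit* gains are
$$
g_a(C)=m_a(\sigma^2I+m_aC)^{-1},\qquad m_0=1,\qquad m_a-m_{a+1}=\frac{\varepsilon\,m_am_{a+1}}{m_{a+1}+\sigma^2}, \tag{9}
$$
where $m_{a+1}$ is the root in $(0,m_a)$. In both cases, with $a=k-t$,
$$
\mathbb E\operatorname{tr}J_k\to\frac{m_{a+1}}{m_a},\qquad
\mathbb E\operatorname{tr}\big(m_aJ_k^2+\sigma^2g_a(C_k)^2C_k\big)\to m_{a+1}. \tag{10}
$$
For explicit gains, this follows from $\mathbb E\operatorname{tr}C_k\to\varepsilon$ and $\mathbb E\operatorname{tr}C_k^2\to\varepsilon+\varepsilon^2$.

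For implicit gains, the matrix in the second trace equals $m_aJ_k$. The first limit is the Marchenko–Pastur law [20], which states that $x=\lim\mathbb E\operatorname{tr}(I+\lambda C_k)^{-1}$ solves $1-x=\varepsilon\lambda x/(1+\lambda x)$.

Set $E^{t,t-1}=P$ and $E^{t,n+1}=0$ for $t\le n+1$, and define the increments
$$
\Delta^{t,k}=E^{t,k-1}-E^{t,k},\qquad t\le k\le n+1.
$$
For each $t$, these sum over $k$ to $P$. Hence, exactly,
$$
P_{j_h}\cdots P_{j_1}e=\sum_{1=t_0\le t_1\le\dots\le t_h\le n+1}v_{\mathbf j,\mathbf t},\qquad
v_{\mathbf j,\mathbf t}=\Delta_{j_h}^{t_{h-1},t_h}\cdots\Delta_{j_1}^{t_0,t_1}e. \tag{11}
$$
The terms with $t_h\le n$ are functions of the data.

Truncate the Neumann series at depth $\ell$, and split it as
$$
z^\ell=\sum_{h\le\ell}Q^hz_0=\sum_{|\mathbf j|\le\ell}\sum_{\mathbf t}c_{\mathbf j}\otimes v_{\mathbf j,\mathbf t}=\hat z^\ell+\rho^\ell,
$$
where $\hat z^\ell$ collects the terms with $t_h\le n$, and $\rho^\ell$ collects those with $t_h=n+1$. Let $D_i^{(n)}$ be i.i.d. nonnegative integers with $\mathbb P(D_i^{(n)}\ge a)=m_a$.

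**Lemma 3.** *For either family of gains, $\mathbb E\langle\hat z^\ell,\rho^\ell\rangle\to0$ and*
$$
\mathbb E\|\rho^\ell\|^2\to\sum_{1\le h\le\ell}a_h\,\mathbb P\big(D_1^{(n)}+\dots+D_h^{(n)}\ge n\big).
$$

*Proof.* Batch $k$ is independent of $P$ and of the earlier batches. By rotation invariance, the mean of any spectral function of $C_k$ is a multiple of $I$. Induction using (8) and (10) therefore gives
$$
\mathbb E\operatorname{tr}\big((E^{t,k})^TE^{t,k'}\big)\to m_{k-t+1},\qquad t-1\le k'\le k\le n.
$$
By (7), the brackets $[E^{t,k},E^{t,k'}]$ have the same limits. It follows that
$$
[\Delta^{t,k},\Delta^{t,k'}]=\mathbf 1_{k=k'}\,\mathbb P\big(\min\{t+D_1^{(n)},n+1\}=k\big)+o(1).
$$
Brackets between layers with different indices $j$ vanish.

Now apply Lemma 1. Terms in (11) with different words are asymptotically orthogonal. So are terms with different paths, because the first layers at which two paths differ have the same starting time. Finally, $\|v_{\mathbf j,\mathbf t}\|^2$ converges to the probability of the path $\mathbf t$ under the chain $t_i=\min\{t_{i-1}+D_i^{(n)},n+1\}$. Summing over the paths that end at $n+1$ proves the lemma. ∎

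## Appendix C: Products That Small Memory Cannot See

Consider a deterministic algorithm that reads a whole batch at a time. In this appendix, $M_k$ is its state after batch $k$, and has $B=o(d^2)$ bits. Call a tame vector $v$ *invisible* if
$$
\mathbb E\|\mathbb E[v\mid M_n]\|^2\to0.
$$
Fixed linear combinations of invisible vectors are invisible. Define $\Lambda_j=\sigma P_j-\sum_{u\le n}N_{u,j}$.

**Lemma 4.** *Let $v=L_h\cdots L_1e$. Suppose each layer has the form $F_0P_j+\sum_uF_uN_{u,j}$ for some $j$, with coefficients that are smooth expressions in $X_1,\dots,X_n$. Then $v$ is invisible if one of the following holds for some $l$.*

*(i) $L_l=F\Lambda_j$. In this case no memory bound is needed.*

*(ii) $L_l=F(\Phi-\mu I)N_{k,j}$, where $F$ depends only on $X_k,\dots,X_n$, the matrix $\Phi$ depends only on $X_1,\dots,X_{k-1}$, and $\mathbb E\Phi=(\mu+o(1))I$.*

*(iii) $L_l=FN_{k,j}$ and $L_{l+1}=F'N_{u,j'}$ with $u<k$.*

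*Here $F$, $F'$ and $\Phi$ are smooth expressions in the $X_t$.*

*Proof.* If $v'$ is a conditionally independent copy of $v$ given a $\sigma$-field $\mathcal G$, then $\mathbb E\|\mathbb E[v\mid\mathcal G]\|^2=\mathbb E\langle v,v'\rangle$. It suffices to show that this tends to zero for some $\mathcal G$ that determines $M_n$.

**Case (i).** Let $\mathcal G$ be generated by all the data. The stacked $Y_{k,j}$ equal $SG$ for an $\mathcal X$-measurable matrix $S$. Let $\Pi$ project onto the row space of $S$, and let $\tilde G$ be an independent copy of $G$. Then $G'=\Pi G+(I-\Pi)\tilde G$ is a conditionally independent copy of $G$.

Write $\Lambda_j=S_jG$. The blocks of $S_jS^T$ are either zero or of the form $\sigma X_k-\sigma X_k$, so $S_jS^T=0$. Thus $\Lambda_j'=S_j\tilde G$. Both $v$ and $v'$ are products of layers over the stack $(G,\tilde G)$, and $[L_l,L_l']=0$. Lemma 1 gives $\mathbb E\langle v,v'\rangle\to0$.

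**Cases (ii) and (iii).** Let $\omega=(X_t,Z_{t,\cdot})_{t<k}$ and $\omega^+=(X_t,Z_{t,\cdot})_{t\ge k}$. Take $\mathcal G=\sigma(P_1,\dots,P_q,M_{k-1},\omega^+)$. A prime or a sharp now means that $\omega$ is replaced by the copy $\omega'$ or $\omega^\sharp$ of Lemma 2.

Put $Z=Z_{k,j}$ and write $v=TZw$, where $w=L_{l-1}\cdots L_1e$. The matrix $T$ is $L_h\cdots L_{l+1}$ times the coefficient of $Z$ in $L_l$.

*Step 1: $\operatorname{tr}(T^TT^\sharp)=o(1)$.* Apply Lemma 1, with $G$ and $\mathcal X$ enlarged by $\omega^\sharp$. In case (iii), the bracket $[L_{l+1},L_{l+1}^\sharp]$ is zero, since $Z_{u,j'}$ and $Z^\sharp_{u,j'}$ are independent. In case (ii), the trace equals, up to $o(1)$, a tame factor times
$$
\operatorname{tr}\big(C_k(\Phi-\mu I)^TF^TF(\Phi^\sharp-\mu I)\big).
$$
This is $o(1)$ by (7), because $\Phi^\sharp$ is independent of the other factors.

*Step 2: integration by parts.* The matrix $Z$ is independent of all the other underlying matrices, including $\omega'$. Hence
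$$
\mathbb E\langle v,v'\rangle=\sum_{\alpha,\beta}\mathbb E\big[Z_{\alpha\beta}\,w_\beta(T^Tv')_\alpha\big]
=\frac1d\sum_{\alpha,\beta}\mathbb E\,\frac{\partial}{\partial Z_{\alpha\beta}}\big[w_\beta(T^Tv')_\alpha\big].
$$
Each occurrence of $Z$ in $w$, $T^T$ or $v'$ contributes the expectation of one term.

- An occurrence $VZy$ in $w$ gives $d^{-1}y^TVT^Tv'$.
- An occurrence $V_1Z^TV_2$ in $T^T$ gives $d^{-1}\langle V_1w,V_2v'\rangle$.
- An occurrence $\tilde T'Z\tilde w'$ in $v'$ gives $\operatorname{tr}(T^T\tilde T')\langle w,\tilde w'\rangle$.

The first two kinds have expectation $O(1/d)$ by tameness.

For the third kind, suppose the occurrence lies in layer $l'$. If $l'=l$, then $\tilde T=T$, and Step 1 gives $\operatorname{tr}(T^T\tilde T^\sharp)=o(1)$. If $l'\ne l$, then $T$ and $\tilde T$ contain different numbers of layers, and Lemma 1 gives the same conclusion. Lemma 2 now gives $\operatorname{tr}(T^T\tilde T')=o(1)$ in both cases. There are boundedly many terms, so $\mathbb E\langle v,v'\rangle\to0$. ∎

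**Lemma 5.** *For the implicit gains, every $v_{\mathbf j,\mathbf t}$ with $t_h=n+1$ is invisible.*

*Proof.* Fix a starting time $t$ and let $\Phi_{k,u}=J_k\cdots J_u$, with empty products equal to $I$. Since $\sigma^2g_{u-t}(C_u)=m_{u-t}J_u$, iterating (8) gives
$$
\sigma E^{t,k}=\sigma\Phi_{k,t}P-\sum_{u=t}^km_{u-t}\Phi_{k,u}N_u,\qquad t-1\le k\le n.
$$
Substituting $\sigma P=\Lambda+\sum_uN_u$ yields
$$
\sigma E^{t,k}=\Phi_{k,t}\Lambda+\sum_{u=t}^k\Phi_{k,u}(\Phi_{u-1,t}-m_{u-t}I)N_u+\sum_{u<t\text{ or }u>k}\Phi_{k,t}N_u. \tag{12}
$$
By independence and (10), $\mathbb E\Phi_{u-1,t}=(m_{u-t}+o(1))I$. So the first term has type (i), and the terms of the first sum have type (ii).

Apart from layers of these two types, $\Delta^{t,k}$ is therefore a sum of layers $FN_u$ with $u<t$ or $k\le u\le n$. Call the former *early* and the latter *late*.

Expand each layer of $v_{\mathbf j,\mathbf t}$ in this way. Products containing a layer of type (i) or (ii) are invisible. In any remaining product, the first layer is late because $t_0=1$, and the last is early because $t_h=n+1$. Hence some late layer $l$ is followed by an early layer $l+1$. Their noise times satisfy $u_{l+1}<t_l\le u_l$, so case (iii) applies. ∎

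## Appendix D: Proof of Theorem 1

By Assumption 2 and tameness, $\limsup_d\mathbb E\|z^*-z^\ell\|^2$ decays geometrically in $\ell$. Lemma 1 gives $\|Q^hz_0\|^2=a_h+o(1)$, so $a_h$ also decays geometrically. For either family of gains, put
$$
R_n=\sum_{h\ge1}a_h\,\mathbb P\Big(\sum_{i\le h}D_i^{(n)}\ge n\Big),\qquad\varepsilon=\tau/n.
$$

**The limit $n\to\infty$.** Let $\psi(m)=\log(1/m)+\sigma^2(1/m-1)$, so that $D_i=\psi(U_i)$. Then $m(t)=\mathbb P(D_1>t)=\psi^{-1}(t)$ solves
$$
\dot m=-\frac{m^2}{m+\sigma^2},\qquad m(0)=1.
$$
Apart from the single idle step in (4), both recursions satisfy $m_{a+1}=m_a-\varepsilon m_a^2/(m_a+\sigma^2)+O(\varepsilon^2)$. By convergence of Euler's method, $\varepsilon D_1^{(n)}\to D_1$ in law. The law of $D_1$ is continuous and $\sum_ha_h<\infty$. Hence $R_n\to R(\tau)$ for both families.

**Part (a).** Fix the best random seed. Project the output onto the ball of radius $L_0\|c\|$, which does not increase its error. Pad the stream with ignored samples so that it consists of $n$ batches of size $\lceil K/n\rceil$.

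Use the implicit gains. Lemma 5 gives $\mathbb E\langle\hat z,\rho^\ell\rangle\to0$, and Lemma 3 gives $\mathbb E\langle\hat z^\ell,\rho^\ell\rangle\to0$. Therefore
$$
\mathbb E\|\hat z-z^\ell\|^2=\mathbb E\|\rho^\ell\|^2+\mathbb E\|\hat z-\hat z^\ell\|^2+o(1). \tag{13}
$$
Drop the second term on the right, and let $d$, then $\ell$, then $n$ tend to infinity.

**Part (b).** Use the explicit gains and $b=\lfloor K/n\rfloor$. In batch $k$, the tracker $\zeta_t$ changes by $(\sum_jQ_j\otimes\Delta_j^{t,k})\delta_t$. Since $g_0=0$, only strictly increasing paths contribute to $\hat z^\ell$. Thus the output of (5) equals $\hat z^\ell$ for every $\ell\ge n$. By Lemma 3, its risk tends to $R_n$.

For finite precision, round each stored number to a grid of mesh $d^{-3}$ in $[-d,d]$. All partial sums are bounded by one tame quantity, so the probability of overflow tends to zero. In each batch, rounding adds an error of norm $O(d^{-3/2})$, and the later batches multiply it by a tame factor. After projecting the output as in part (a), the risk is at most $R_n+o(1)$. The memory is $O(nd\log d)$ bits.

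**Part (c).** Take $n=1$, $\varepsilon=\tau$ and the implicit gains. Every path ending at $2$ contains the layer $\Delta^{1,2}=\sigma^{-1}J_1\Lambda$. By case (i) of Lemma 4, identity (13) then holds for every bounded estimator. So the optimal risk tends to $\sum_ha_h(1-(1-m_1)^h)$.

Equation (9) reads $\tau=1-m_1+\sigma^2(1/m_1-1)$. Thus $m_1=\mathbb P(D_1^\circ>\tau)$, and the limit equals $R^\circ(\tau)$. ∎

**Sharpness of the memory threshold.** The implicit estimator $\hat z^\ell$ can be computed from a buffer holding one batch, which is $O(d^2/n)$ real numbers, together with boundedly many vectors. We check that its risk $R_n$ is strictly below $R(\tau)$.

By (9) and the inequality $1-x<\log(1/x)$ on $(0,1)$,
$$
\varepsilon=1-\frac{m_{a+1}}{m_a}+\sigma^2\Big(\frac1{m_{a+1}}-\frac1{m_a}\Big)<\psi(m_{a+1})-\psi(m_a).
$$
So the coupling $D_i^{(n)}=\max\{a:U_i\le m_a\}$ satisfies $\varepsilon D_i^{(n)}\le D_i$. Consider the event that $m_n<U_1<m(\tau)$ and $U_i>m_1$ for $2\le i\le h$. It has positive probability, and on it $\sum_iD_i>\tau$ while $\sum_iD_i^{(n)}<n$. Hence $R_n<R(\tau)$ whenever $R(\tau)>0$.

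## Appendix E: Proof of Theorem 2

**Step 1: Wick words.** A *letter* is a real linear combination of the $P_j$, the $Z_{k,j}$ and their transposes. Let $[G,G']$ be the inner product of the coefficient vectors of two letters, with transposes counted as separate coordinates. Then
$$
\mathbb E[G_{ab}G'_{a'b'}]=d^{-1}\big([G,G']\,\mathbf 1_{a=a',\,b=b'}+[G^T,G']\,\mathbf 1_{a=b',\,b=a'}\big). \tag{14}
$$
Let $W(G_h,\dots,G_1)$ be the Wick product of $G_h\cdots G_1e$, that is, its Hermite component of degree $h$.

Write the family of all Gaussian variables as $\omega=h^{-1/2}\sum_{i\le h}\omega^{(i)}$, with independent copies $\omega^{(i)}$. Conditional expectation acts on Wick products factor by factor [21, Ch. 4]. Therefore
$$
W(G_h,\dots,G_1)=h^{h/2}\,\mathbb E\big[G_h^{(h)}\cdots G_1^{(1)}e\mid\omega\big]. \tag{15}
$$
The same identity holds for any multilinear expression in the letters. In particular, $W$ is tame.

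We need two standard facts:
$$
\mathbb E\langle W(G_h,\dots,G_1),W(G'_{h'},\dots,G'_1)\rangle\to\mathbf 1_{h=h'}\prod_i[G_i,G_i'], \tag{16}
$$
$$
G\,W(G_h,\dots,G_1)=W(G,G_h,\dots,G_1)+[G^T,G_h]\,W(G_{h-1},\dots,G_1)+o(1). \tag{17}
$$

For (16), different degrees are orthogonal. When $h=h'$, expand both vectors as sums over index walks that start at $1$ and share their endpoint. Wick's formula pairs the edges of one walk with those of the other, with weight of order $d^{-h}$. A pairing leaves $h$ free indices only if the first walk remains a simple path. The second walk must then traverse the same edges in the same order, which gives the stated product.

For (17), the Wick product formula adds one contraction of $G$ with each $G_i$. Put $V=G_h\cdots G_{i+1}$ and $w=G_{i-1}\cdots G_1e$. By (14), this contraction is the Wick product of
$$
d^{-1}[G,G_i]\,V^Tw+d^{-1}[G^T,G_i]\operatorname{Tr}(V)\,w.
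$$
With independent letters, $V^Tw$ is bounded in $L^2$, and so is $\operatorname{Tr}(V)w$ when $i<h$. By (15), only the trace term with $i=h$ survives.

By Assumption 1, $A^{-1}=(A^TA)^{-1}A^T$ is approximated in norm by fixed polynomials, with probability tending to one. By (17), $z^*$ is therefore approximated in $L^2$ by finite combinations of Wick words in the $P_j$ and $P_j^T$, with coefficients in $\mathbb R^p$. By (16), the coefficients converge in $\ell^2$ as the approximation improves.

Thus $a_h$ exists, and it is the total squared coefficient of the words of length $h$. Without transposes, the contraction in (17) vanishes, which recovers (2). It now suffices to treat a finite combination of words.

**Step 2: the estimator.** Put $n=K$, $m_a=\sigma^2/(\sigma^2+a)$ and $\Lambda=\sigma P-\sum_{u\le n}Z_u$. For $t-1\le k\le n$, define
$$
E^{t,k}=P-\frac{Y_t+\dots+Y_k}{\sigma^2+k-t+1}=\frac{m_{k-t+1}}\sigma\Big(\Lambda+\sum_{u<t\text{ or }u>k}Z_u\Big). \tag{18}
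$$
Direct calculation gives $[E^{t,k},E^{t,k'}]=m_{k-t+1}$ for $k'\le k$.

Define $\Delta^{t,k}$ as in Appendix B, and use its transpose for a letter $P^T$. By multilinearity, (11) holds for Wick words. The proof of Lemma 3 applies with (16) in place of Lemma 1. Hence the terms with $t_h\le n$ form an estimator that is asymptotically orthogonal to its error and has the claimed risk.

Each of these terms is a combination of Wick words in the $Y_{k,j}$ and $Y_{k,j}^T$ whose times are nondecreasing from right to left. Recursion (17) computes all such words in one pass, up to $o(1)$, while storing boundedly many vectors. Rounding as in Appendix D gives $O(d\log d)$ bits.

**Step 3: invisibility of the error.** By (18) and the early/late argument of Lemma 5, every term with $t_h=n+1$ is a combination of Wick words of two kinds. We represent both by (15).

The first kind contains $\Lambda$ or $\Lambda^T$ at some position $l$. The matrix $\Lambda^{(l)}$ is centered and jointly independent of the data and the other copies. So the conditional mean of the word given the data is zero.

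The second kind has $Z_k$ at position $l$ and $Z_u$ at position $l+1$, with $u<k$ and either letter possibly transposed. Condition on $M_u$ and on all the copied variables except $Z_u^{(l+1)}$. This determines $M_n$, and it replaces $Z_u^{(l+1)}$ by its conditional mean $\bar Z$.

The matrix $\bar Z$ is tame and does not depend on $Z_k^{(l)}$. Talagrand's inequality gives $\mathbb E\|\bar Z\|_F^2\le2B/d$. Let $V$ be the product of the letters to the left of the pair, and let $w$ be the vector to its right. Integrating over $Z_k^{(l)}$ gives
$$
\mathbb E\|V\bar ZZ_k^{(l)}w\|^2\le\mathbb E\big[\|V\|^2\|w\|^2\,\|\bar Z\|_F^2/d\big]\to0,
$$
because $\|\bar Z\|_F^2/d$ is tame and has mean $O(B/d^2)$. Transposing either letter does not change this bound. So the error is invisible, and (13) gives the matching lower bound.

**Step 4: unlimited memory.** The sample mean is sufficient for the $P_j$, and it is a single sample with $\sigma^2$ replaced by $\sigma^2/K$. For $n=1$, every error term is of the first kind, so (13) holds for every bounded estimator. Here $m_1=\sigma^2/(\sigma^2+K)=\mathbb P(\bar D_1\ge K)$. The optimal risk therefore tends to $\sum_ha_h(1-(1-m_1)^h)$, as claimed. ∎

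## Appendix F: Proof of Corollary 1

Let $N$ be geometric on $\{1,2,\dots\}$ with mean $H$, independent of the delays. Put $m^\circ=\mathbb P(D_1^\circ>\tau)$. Since $a_h=\varrho^{2h}$, equation (3) becomes
$$
r(\tau)=\mathbb P(D_1+\dots+D_N>\tau),\qquad r^\circ(\tau)=\frac{Hm^\circ}{1+(H-1)m^\circ}.
$$
Both $\mathbb P(D_1>\tau)$ and $m^\circ$ are asymptotic to $\sigma^2/\tau$ as $\tau\to\infty$. This gives the claims about $r^\circ$ in parts 1 and 3.

For part 1, a geometric sum of i.i.d. nonnegative variables with a regularly varying tail has tail asymptotic to $\mathbb EN$ times that of one summand [22, App. A3].

For part 2, as $\sigma\to0$ we have $D_i^\circ\to1-U_i<1$ and $D_i\to\log(1/U_i)$. A geometric sum of standard exponential variables is exponential, here with mean $H$.

For part 3, the weak law for nonnegative variables with tail $\sigma^2/t$ states that $(D_1+\dots+D_h)/(\sigma^2h\log h)\to1$ in probability [23, Sec. VII.7]. Since $N/H$ converges in law to a standard exponential variable, so does $(D_1+\dots+D_N)/(\sigma^2H\log H)$. ∎
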